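# Is Maximum Likelihood With a Wasserstein Critic Provably Free of Bad Local Optima?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a mixture of three or more Gaussians can have bad local optima, even on the real line with equal weights and infinite data. Adversarial objectives appear to avoid them in experiments, but global guarantees have been limited to two components. We settle the question for unit-variance mixtures with any number of components. First, we bound the derivative of the likelihood by the distance to the truth. Second, we show that on the line a Wasserstein critic supplies a descent direction whose strength does not decay with this distance. Finally, we prove that the likelihood with a sufficiently weighted critic has no bad local minimum, with no separation assumption. Every local minimizer is statistically accurate, and projected gradient descent succeeds from any initialization in polynomially many steps. In the plane, we show that bad local minima return.

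## I. Introduction

Gaussian mixtures are usually fitted by local search, most often by EM or gradient descent on the likelihood. Srebro [1] asked whether this is safe in the most favourable case, with equal weights, known variances and infinite data. Jin et al. [2] showed that it is not. Three components on a line can already produce arbitrarily bad local optima.

The positive results for the likelihood need further conditions. EM converges globally for two balanced components [3], [4]. Gradient EM converges for well separated components when the model is over-parameterized [5]. A flow that updates both weights and locations has guarantees with infinitely many particles [6]. When the means are very close, likelihood maximization reduces to successive moment matching [7]. Minimum distance and moment estimators attain optimal rates [8], [9], but they rely on global optimization or on algebra.

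Adversarial training [10] offers a different remedy. Kolouri et al. [11] observed that Wasserstein objectives for mixtures are less sensitive to initialization than the likelihood. Li et al. [12] proved that descent against an optimal discriminator learns two equally weighted Gaussians on the line. Related minimax and transport formulations appear in [13], [14]. To our knowledge, no global guarantee for these objectives covers three or more arbitrary means, which is where the likelihood fails.

Our starting point is an idea of Rout [15], proposed for supervised learning. A smooth loss loses its gradient near the optimum, and an added Wasserstein critic can keep the gradient from vanishing. He argues that this should improve both risk and iteration count. His gradient estimates are upper bounds, and we do not rely on them. A lower bound valid throughout the parameter space would also exclude bad local optima. This suggests the following questions.

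- Can the critic's gradient vanish at a wrong mixture?
- Does adding the critic remove the bad local optima of the likelihood?
- Does the answer survive sampling error, and how long does descent take?
- Does it depend on the dimension?

### A. Summary of Contributions

We answer these questions for $K$ unit-variance components with means in $[-B,B]$, fitted by $N$ equally weighted components.

- With equal true weights, $N=K$ and infinite data, every local minimum of the augmented objective is global. This is the setting of the counterexample in [2]. The result also holds for the critic alone.
- With arbitrary weights and $n$ samples, all local minimizers have Wasserstein error $O(n^{-1/2}+N^{-1})$. With equal weights and $N=K$, they all estimate the means at the minimax rate $n^{-1/(2K)}$.
- Projected gradient descent reaches optimization error $\epsilon$ from any initialization in $O(N^8\epsilon^{-20})$ steps. The exponents do not depend on $K$.
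- In the plane, nine components can produce a bad local minimum for every weighting of the two objectives.

The constants, including the required weight of the critic, depend on $K$ and $B$. They come from compactness and are not explicit.

Several tools are classical. Zero counting for exponential sums is from [16], [17]. Its use for equally weighted sums goes back to Steinig [18], and its use for relating local and global best approximations is treated by Braess [19]. The Moreau envelope argument in Theorem 4.2 is due to Davis and Drusvyatskiy [20].

## II. Preliminaries

Fix $K\ge1$ and $B\ge1$, and put $R=B+1$, $\beta=R+1$ and $m=2K-1$. The letters $c,C$ denote positive constants that depend only on $K$ and $B$. Let $\varphi$ be the standard normal density, $D$ the differentiation operator, and $\|\cdot\|_1$ the norm of $L^1(\mathbb R)$. We write $F_P$ for the distribution function of $P$, so that $W_1(P,P')=\|F_P-F_{P'}\|_1$.

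**Model.** The target is $P^*=\sum_{i=1}^K w_i\,\mathcal N(\mu_i,1)$ with $|\mu_i|\le B$. The generator is
$$P_\theta=\frac1N\sum_{k=1}^N\mathcal N(\theta_k,1),$$
with density $p_\theta$ and distribution function $F_\theta$. We call the $\theta_k$ particles. The data distribution $Q$ may be $P^*$, an empirical distribution, or any other law.

**Objectives.** The likelihood loss and the critic loss are
$$\ell(\theta)=-\int\log p_\theta\,dQ,\qquad W(\theta)=\max_{\mathrm{Lip}(g)\le1}\{\mathbb E_Q\,g-\mathbb E_{P_\theta}\,g\}=\|F_\theta-F_Q\|_1 .$$
An optimal critic is given by $g'=\operatorname{sign}(F_\theta-F_Q)$. The augmented objective is
$$J=\alpha\ell+W,\qquad 0\le\alpha\le1,$$
where $\alpha=0$ means the critic alone. We measure the misfit of a law $P$ to the data by
$$\Delta(P)=\int|F_Q-F_P|\,\big(1+\alpha e^{2\beta|y|}\big)\,dy,$$
and assume $\Delta(P^*)<\infty$. For $\alpha>0$, integration by parts gives $\alpha\int y^2dQ\le C(1+\Delta(P^*))$.

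**Parameterization.** We write $\theta_k=u_k+k\gamma$, where $0\le\gamma\le1/N$ and
$$u\in\mathcal U=\{-B\le u_1\le\dots\le u_N\le B\}.$$
The landscape result uses $\gamma=0$. The algorithm uses a small $\gamma>0$ to keep the particles apart.

Let $u_k^*$ be the lower $k/N$ quantile of $\sum_iw_i\delta_{\mu_i}$, and let $\theta_k^*=u_k^*+k\gamma$. Set $\chi=0$ if every $Nw_i$ is an integer, and $\chi=1$ otherwise. The mixing laws of $P^*$ and $P_{\theta^*}$ lie in $[-R,R]$ and are within $2B\chi/N+N\gamma$ in $W_1$. Convolving with $\varphi$ gives
$$W_1(P_{\theta^*},P^*)\le C\Big(\frac\chi N+N\gamma\Big),\qquad \Delta(P_{\theta^*})\le\Delta(P^*)+C\Big(\frac\chi N+N\gamma\Big).\tag{1}$$

Let $\nu(x)=\#\{k:\theta_k\le x\}$, and define $\nu^*(x)$ likewise from $\theta^*$. Put
$$H=(\nu-\nu^*)/N,\qquad h=\varphi*H=F_\theta-F_{\theta^*}.$$
Then $W_1(P_\theta,P_{\theta^*})=\|h\|_1\le\|H\|_1\le2B$.

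**Moves.** A *move* is a path $\theta(\tau)$, $\tau\ge0$, that changes at most $2K$ particles in the following ways. A single particle at $x$ may go to $x+\tau a$. Two particles that coincide at $x$ may go to $x+\tau a/2\pm\sqrt{\tau b}$, with $b>0$. The *profile* of the move is
$$U(y)=\sum\big(a+b(y-x)\big)\varphi(y-x),\tag{2}$$
summed over the singles (with $b=0$) and the pairs. By Taylor's formula,
$$F_{\theta(\tau)}=F_\theta-\frac\tau NU+o(\tau)\ \text{ in }L^1,\qquad p_{\theta(\tau)}=p_\theta-\frac\tau NU'+o(\tau)\ \text{ pointwise}.\tag{3}$$
A dot denotes the right derivative at $\tau=0$.

**Lemma 2.1** *Put $k(x)=\nu(x)$ if $H(x)>0$, and $k(x)=\nu(x)+1$ if $H(x)<0$. In the first case $\theta_{k(x)}\le x<\theta^*_{k(x)}$, and in the second $\theta^*_{k(x)}\le x<\theta_{k(x)}$. If $x<x'$ and $H(x)H(x')<0$, then $k(x)<k(x')$. The function $H$ has at most $\min(N-1,m)$ sign changes.*

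*Proof.* The first claim holds because both vectors are sorted. If $H(x)>0>H(x')$, then $k(x)=\nu(x)<\nu(x')+1=k(x')$. If $H(x)<0<H(x')$, then $k(x)\le\nu^*(x)\le\nu^*(x')<k(x')$.

So each alternation of $H$ gives an equally long alternating subsequence of $u_k^*-u_k$. Its length is at most $N$. On each of the at most $K$ blocks where $u^*$ is constant, $u_k^*-u_k$ is nonincreasing and contributes at most two terms. The length is therefore also at most $2K$. $\square$

For an entire function $f$, let $[f]=\max_{0\le i\le m}|f^{(i)}(0)|$. Let $\mathcal E$ be the set of entire functions, real on $\mathbb R$, that satisfy
$$|f(z)|\le\beta^m[f]\,e^{\beta|z|}\qquad(z\in\mathbb C).\tag{4}$$

**Lemma 2.2** *The set $\mathcal E$ contains $h/\varphi$. It contains every real solution of $\prod_{i=0}^q(D-t_i)E=0$ with $q\le m$ and $t_i\in[-R,R]$, and hence $U/\varphi$ for every profile $U$. There are constants $T$ and $c_1$ such that all nonzero $f,g\in\mathcal E$ satisfy:*

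*(a) $c[f]\le\|f\varphi\|_1\le\int|f|\varphi\, e^{2\beta|y|}\le C[f]$.*

*(b) $\int_{|y|\ge T}|f|\varphi\le\frac1{16}\|f\varphi\|_1$.*

*(c) If $\int_A|f|\varphi\le c_1\|f\varphi\|_1$ for a measurable set $A$, then $\int_A|g|\varphi\le\frac1{16}\|g\varphi\|_1$.*

*Proof.* Let $f(z)=\int e^{zx}d\lambda(x)$, where the signed measure $\lambda$ on $[-R,R]$ changes sign at $x_1,\dots,x_r$ and $r\le m$. Put $\pi_j(x)=\prod_{i\le j}(x-x_i)$, so that $\pi_r\lambda$ has constant sign. Newton's interpolation formula reads
$$e^{zx}=\sum_{j<r}\pi_j(x)\,[x_1,\dots,x_{j+1}]e^{z\,\cdot}+\pi_r(x)\,[x_1,\dots,x_r,x]e^{z\,\cdot}.$$
A divided difference of order $j$ here has modulus at most $|z|^je^{R|z|}/j!$. Since $\int x^id\lambda=f^{(i)}(0)$, we have $|\int\pi_j\,d\lambda|\le\beta^m[f]$. For the last term, $\int|\pi_r|\,d|\lambda|=|\int\pi_r\,d\lambda|$. Integrating the formula proves (4).

Taking $d\lambda=e^{-x^2/2}H\,dx$ gives $h/\varphi\in\mathcal E$. Taking at most $m+1$ atoms gives the solutions with distinct $t_i$. Repeated $t_i$ follow by taking limits with fixed initial values, because $\mathcal E$ is closed under locally uniform convergence.

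By Montel's theorem, $\{f\in\mathcal E:[f]=1\}$ is compact for locally uniform convergence. By (4), it is also compact in $L^1(\varphi\,dy)$. Together with (4), this proves (a) and (b).

Suppose (c) fails for every $c_1$. Compactness then gives nonzero $f,g\in\mathcal E$ and sets $A_n$ with $\int_{A_n}|f|\varphi\to0$ and $\liminf\int_{A_n}|g|\varphi>0$. But $f\ne0$ almost everywhere, so the finite measure $|g|\varphi\,dy$ is absolutely continuous with respect to $|f|\varphi\,dy$. This is a contradiction. $\square$

We use the classical fact that a nonzero real solution of $\prod_{i=0}^q(D-t_i)E=0$, with real $t_i$, has at most $q$ real zeros counted with multiplicity [16, Part V].

**Lemma 2.3** *Let $t_0\le\dots\le t_q$, $z_1<\dots<z_q$ and $\varsigma\in\{\pm1\}$. There is a solution $E$ of $\prod_i(D-t_i)E=0$ whose real zeros are exactly the $z_l$, all simple, and whose sign near $+\infty$ is $\varsigma$. For every such $E$ and every $j$,*
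$$\prod_{i\ne j}(D-t_i)E=A_je^{t_jy},\qquad \operatorname{sign}A_j=\varsigma .$$
*If $q\le m$, $|t_i|\le R$ and $|z_l|\le T$, then $c[E]\le|A_j|\le C[E]$.*

*Proof.* The solution space has dimension $q+1$, so some nonzero solution vanishes at all $z_l$. By the zero bound, these zeros are simple and there are no others. Multiply by $\pm1$ to fix the sign.

The sign claim is clear for $q=0$. For $q\ge1$, put $E_1=(D-t_i)E$ with $i\ne j$. Rolle's theorem, applied to $e^{-t_iy}E$, gives a zero of $E_1$ between each two consecutive $z_l$. The value $E_1(z_q)=E'(z_q)$ has sign $\varsigma$. So $E_1$ has exactly $q-1$ zeros and has sign $\varsigma$ near $+\infty$. Induction applies.

The upper bound on $|A_j|$ follows by evaluating at $0$. If the lower bound failed, compactness would give a limit $E$ with $[E]=1$ and $\prod_{i\neq j}(D-t_i)E=0$. By Hurwitz's theorem it would have $q$ real zeros counted with multiplicity. The zero bound would force $E=0$. $\square$

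Writing $U=\varphi E$ in the form (2), we can read off its coefficients. If $t_j$ occurs once, its coefficient $a_j$ satisfies
$$A_j=a_j\,e^{-t_j^2/2}\prod_{i\ne j}(t_j-t_i),\qquad\text{so}\quad\operatorname{sign}a_j=\varsigma(-1)^{q-j}.\tag{5}$$
If $t_j=t_{j+1}$ occurs exactly twice, its coefficient $b$ satisfies
$$A_{j+1}=b\,e^{-t_j^2/2}\prod_{i\ne j,j+1}(t_j-t_i),\qquad\text{so}\quad\operatorname{sign}b=\varsigma(-1)^{q-j-1}.\tag{6}$$

## III. Motivation

### A. Vanishing Gradient of the Likelihood Near the Truth

**Theorem 3.1** *If $\alpha>0$, then along every move with profile $U$,*
$$N\alpha|\dot\ell|\le C\,\|U\|_1\big(\alpha\|h\|_1+\Delta(P_{\theta^*})\big).$$

*Proof.* Write $U=\varphi E$ and $p_\theta=\varphi M$, where $M(y)=N^{-1}\sum_ke^{\theta_ky-\theta_k^2/2}$. Then $M\ge ce^{-R|y|}$ and $|M'|\le RM$. Put $\psi=U'/p_\theta=(E'-yE)/M$. Cauchy's estimates and (4) bound $E$, $E'$ and $E''$ by $C[E]e^{\beta|y|}$. Hence
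$$|\psi'(y)|\le C\|U\|_1e^{2\beta|y|}.$$

The first two $\theta$-derivatives of $\log p_\theta(y)$ are $O(1+y^2)$. Along a move the terms of order $\sqrt\tau$ cancel, because paired particles coincide. Dominated convergence and (3) therefore give $N\dot\ell=\int\psi\,dQ$. Since $\int\psi\,dP_\theta=\int U'=0$,
$$N\dot\ell=\int\psi\,d(Q-P_\theta)=\int\psi'\,(F_\theta-F_Q)\,dy .$$
Now use $|F_\theta-F_Q|\le|h|+|F_Q-F_{\theta^*}|$ and apply Lemma 2.2(a) to $h/\varphi$. $\square$

Thus the slope of the likelihood, per unit of change in $F_\theta$, is at most proportional to the remaining error. By [2], it can also be zero far from the truth. We next show that the critic has neither defect.

### B. Restoring the Gradient With a Wasserstein Critic

**Theorem 3.2** *Suppose $c_1\|h\|_1>\Delta(P_{\theta^*})$. Then some move keeps $u$ in $\mathcal U$ for small $\tau$, has a nonzero profile $U$, and satisfies*
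$$N\dot W\le-\tfrac34\|U\|_1 .$$

*Proof.* The function $h$ is analytic and nonzero. Let $z_1<\dots<z_q$ be its sign changes in $(-T,T)$. Let $s:\mathbb R\to\{\pm1\}$ change sign exactly at these points and agree with $\operatorname{sign}h$ almost everywhere on $(-T,T)$. Write $\varsigma=s(+\infty)$. By Lemma 2.2(b), $\int sh\ge\frac78\|h\|_1$.

*Step 1: alternation points of $H$.* We find a sum $V=\sum_jv_j\varphi(\cdot-\xi_j)$ with at most $q+1$ terms such that $\operatorname{sign}v_j=\operatorname{sign}H(\xi_j)\neq0$ and
$$\sum_j|v_j|=\|H\|_1,\qquad V(z_l)=0\ \ (1\le l\le q),\qquad\int sV\ge\int sh .\tag{7}$$

Richter's theorem [21] states that finitely many integrals against a finite positive measure are reproduced by a finitely supported positive measure on the same set. Apply it to $|H|\,dx$ on $\{H\ne0\}$, with the functions $1$, $\operatorname{sign}H(x)\,\varphi(z_l-x)$ and $\operatorname{sign}H(x)\,(s*\varphi)(x)$. This gives a finite sum satisfying (7). On its support, maximize $\int sV$ over the magnitudes $|v_j|\ge0$, subject to the $q+1$ equalities in (7). An optimal vertex of this linear program has at most $q+1$ nonzero entries.

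Since $V$ is nonzero and has $q$ zeros, it has exactly $q+1$ terms, at points $\xi_0<\dots<\xi_q$. Its zeros are exactly the $z_l$ and are simple. As $\int sV>0$, it has sign $s$. By (5),
$$\sigma_j:=\operatorname{sign}H(\xi_j)=\varsigma(-1)^{q-j}.$$
Lemma 2.1 now gives $q\le m$. We have $|v_j|\le2B$ and $\|V\|_1\ge\frac78\|h\|_1$. So (5), Lemma 2.3 and Lemma 2.2(a) yield
$$\prod_{i\ne j}|\xi_j-\xi_i|\ge c\|h\|_1\qquad(0\le j\le q).\tag{8}$$

*Step 2: choosing the particles.* Consider the indices $k$ with $u_k=u_{k(\xi_j)}$. Let $k_j$ be the largest of them if $\sigma_j=+1$, and the smallest if $\sigma_j=-1$. By Lemma 2.1 and the monotonicity of $u^*$, the difference $u^*_{k_j}-u_{k_j}$ has sign $\sigma_j$. Hence small simultaneous displacements of the $u_{k_j}$ in the directions $\sigma_j$ stay in $\mathcal U$.

If $(\sigma_j,\sigma_{j+1})=(-,+)$, then $k_j\le k(\xi_j)<k(\xi_{j+1})\le k_{j+1}$. If $(\sigma_j,\sigma_{j+1})=(+,-)$, then
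$$u_{k_j}<u^*_{k(\xi_j)}\le u^*_{k(\xi_{j+1})}<u_{k_{j+1}}.$$
So $k_0<\dots<k_q$. The positions $t_j=\theta_{k_j}$ are nondecreasing, and $t_j=t_{j+1}$ can occur only for the pattern $(-,+)$. In particular, no three positions coincide. Lemma 2.1 also gives
$$t_j\le\xi_j+N\gamma\ \text{ if }\sigma_j=+1,\qquad t_j\ge\xi_j-N\gamma\ \text{ if }\sigma_j=-1.\tag{9}$$

*Step 3: the move.* Apply Lemma 2.3 to the $t_j$, the $z_l$ and $\varsigma$, and put $U=\varphi E$. Then $U$ has sign $s$ almost everywhere. By (5), each single coefficient $a_j$ has sign $\sigma_j$. By (6), each coincident pair has $\operatorname{sign}b=\sigma_{j+1}=+1$. Thus $U$ is the profile of a move that sends particle $k_j$ in direction $\sigma_j$. This move is feasible by Step 2.

*Step 4: the derivative.* Let $A=\{|F_Q-F_{\theta^*}|\ge|h|\}$. Then $\int_A|h|\le\Delta(P_{\theta^*})\le c_1\|h\|_1$. Put $G=(-T,T)\setminus A$. Parts (b) and (c) of Lemma 2.2 give $\int_{G^c}|U|\le\frac18\|U\|_1$.

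On $G$, the residual $F_\theta-F_Q$ is nonzero and has the sign of $h$, which is the sign of $U$. By (3) and dominated convergence,
$$N\dot W\le-\int_G|U|+\int_{G^c}|U|\le-\tfrac34\|U\|_1 .\qquad\square$$

Each alternation of the error identifies a particle that should move in that direction. The generator therefore has enough freedom to follow the critic. The factor $3/4$ does not deteriorate as $h\to0$, so it can absorb the likelihood term.

**Theorem 3.3** *There are positive constants $\alpha_0$, $C_0$ and $c_2$ with the following property. Suppose $\alpha\le\alpha_0$ and $\|h\|_1>C_0\Delta(P_{\theta^*})$. Then some feasible move has $\dot J<0$. If also $0<N\gamma\le c_2\|h\|_1$, this move has the form $u+\tau d$ with $d\neq0$, and*
$$\dot J\le-\frac{c\,\gamma\,\|h\|_1^4}{N}\,\|d\|_2 .\tag{10}$$

*Proof.* Take $C_0\ge1/c_1$ and use the move of Theorem 3.2. Since $\|h\|_1\le2B$, Theorem 3.1 gives $N\alpha|\dot\ell|\le C(\alpha_0+1/C_0)\|U\|_1$. Choose $\alpha_0$ and $C_0$ so that this is at most $\frac14\|U\|_1$. Then
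$$N\dot J\le-\tfrac12\|U\|_1<0 .\tag{11}$$

Now let $\gamma>0$. The $t_j$ are distinct, so the move is linear with $d_{k_j}=a_j$. Each factor in (8) is at most $2R$. Hence every subproduct of (8), including a single factor, is at least $c\|h\|_1$. For small $c_2$, it follows that all gaps between the $\xi_j$ are at least $4N\gamma$.

Fix $j<q$, and let $j'\in\{j,j+1\}$ have $\sigma_{j'}=+1$. For $i>j'$, let $i'\in\{i-1,i\}$ have $\sigma_{i'}=-1$. Then $i'>j'$, and (9) gives
$$t_i-t_j\ge t_{i'}-t_{j'}\ge\xi_{i'}-\xi_{j'}-2N\gamma\ge\tfrac12(\xi_{i'}-\xi_{j'}).$$
Each $i'$ is used at most twice, so $\prod_{i>j'}(t_i-t_j)\ge c\|h\|_1^2$.

Symmetrically, for $j>0$ let $j''\in\{j-1,j\}$ have $\sigma_{j''}=-1$. Then $\prod_{i<j''}(t_j-t_i)\ge c\|h\|_1^2$. At most one index $i\ne j$ is left out of these two products, and it satisfies $|t_i-t_j|\ge\gamma$. Therefore, for every $j$,
$$\prod_{i\ne j}|t_j-t_i|\ge c\gamma\|h\|_1^4 .$$
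By (5) and Lemma 2.3, $\|d\|_2\le C\|U\|_1/(\gamma\|h\|_1^4)$. Combining this with (11) proves (10). $\square$

So the augmented objective can be decreased until the error is comparable to the misfit of the data. The next section turns this into bounds on risk and iteration count.

## IV. Likelihood With a Critic Has No Bad Local Optima on the Line

### A. Expected Risk of Local Minimizers

The lower bounds in this section use a standard moment matching estimate; compare [7], [9]. For a tuple $a$ of points in $\mathbb R^d$, let $P_a$ be the uniform mixture of the laws $\mathcal N(a_k,I)$.

**Lemma 4.1** *Let $a$ and $b$ be fixed $K$-tuples with equal empirical moments through order $r$. As $\delta\to0$,*
$$W_1(P_{\delta a},P_{\delta b})=O(\delta^{r+1}),\qquad \mathrm{KL}(P_{\delta b}\|P_{\delta a})=O(\delta^{2r+2}).$$

*Proof.* The density of $P_{\delta a}$ relative to $\mathcal N(0,I)$ is $K^{-1}\sum_k\exp(\delta\langle a_k,y\rangle-\delta^2|a_k|^2/2)$. Its Taylor coefficients in $\delta$ through order $r$ depend only on the matched moments. For some $L$ and all $\delta\le1$, the remainder is $O(\delta^{r+1}e^{L|y|})$ and the relative density is at least $e^{-L(1+|y|)}$. Apply $W_1\le\int|y||p-p'|$ and $\mathrm{KL}\le\int(p-p')^2/p'$. $\square$

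**Theorem 4.1** *Let $\alpha\le\alpha_0$, and let $\mathcal L$ be the set of local minimizers of $J$ on $[-B,B]^N$. Every $\theta\in\mathcal L$ satisfies*
$$W_1(P_\theta,P^*)\le C\big(\Delta(P^*)+\chi/N\big).\tag{12}$$
*In particular:*

*(i) If $Q=P^*$ and $\chi=0$, every local minimizer is global and has $P_\theta=P^*$. For $\alpha=0$ this also holds on all of $\mathbb R^N$.*

*(ii) If $Q$ is the empirical distribution of $n$ independent samples from $P^*$, then*
$$\mathbb E\sup_{\theta\in\mathcal L}W_1(P_\theta,P^*)\le C\big(n^{-1/2}+\chi/N\big).$$

*(iii) If, in (ii), $N=K$ and all $w_i=1/K$, then with $\theta$ and $\mu$ sorted,*
$$\mathbb E\sup_{\theta\in\mathcal L}\max_k|\theta_k-\mu_k|\le Cn^{-1/(2K)}.$$
*No estimator has worst-case risk of smaller order in $n$.*

*Proof.* Take $\gamma=0$ and sort $\theta$, which leaves $J$ unchanged. A local minimizer admits no feasible move with $\dot J<0$. Theorem 3.3 therefore gives $\|h\|_1\le C_0\Delta(P_{\theta^*})$, and (1) gives (12).

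For (i), the right side of (12) is zero, and $P^*$ minimizes both losses. When $\alpha=0$, we may take $B$ large enough to contain any given local minimizer.

For (ii), we have $\mathbb E|F_Q-F_{P^*}|\le\sqrt{F_{P^*}(1-F_{P^*})/n}$ pointwise. Since $P^*$ has Gaussian tails, $\mathbb E\Delta(P^*)\le Cn^{-1/2}$.

For (iii), $\theta^*=\mu$ and $\|H\|_1=K^{-1}\sum_k|\theta_k-\mu_k|$. By Lemma 2.1, some monic polynomial $\pi$ of degree at most $K-1$, with roots in $[-R,R]$, makes $\pi H$ of constant sign. Hence
$$\int|\pi H|e^{-x^2/2}dx=\Big|\int\pi He^{-x^2/2}dx\Big|\le\beta^m[h/\varphi]\le C\|h\|_1 .$$
For $0<\rho\le1$, we have $|\pi|\ge\rho^{K-1}$ outside the $\rho$-neighbourhoods of its roots. Since $|H|\le1$,
$$\|H\|_1\le2K\rho+C\rho^{1-K}\|h\|_1 .$$
Optimizing $\rho$ gives $\|H\|_1\le C\|h\|_1^{1/K}$. Part (ii) and Jensen's inequality give the upper bound.

For the lower bound, let $a$ and $b$ list the points where the Chebyshev polynomial of degree $K$ equals $1/2$ and $-1/2$. These are different $K$-tuples in $[-1,1]$. By Newton's identities, their moments agree through order $K-1$. Take $\delta=cn^{-1/(2K)}$. By Lemma 4.1, the laws of $n$ samples from $P_{\delta a}$ and $P_{\delta b}$ have divergence at most $1/2$. Le Cam's two-point bound gives risk at least $c\delta$. $\square$

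Part (i) gives the property that Srebro asked of the likelihood. Bound (12) holds for every $Q$, so it also covers misspecified data.

### B. Rate of Convergence

At step $t$, let $g_t$ be the optimal critic for $\theta^t$, and let $Z\sim\mathcal N(0,1)$. The generator is updated by
$$u^{t+1}=\Pi_{\mathcal U}(u^t-\eta\,G^t),\qquad G^t_k=\alpha\,\partial_k\ell(\theta^t)-\frac1N\,\mathbb E\,g_t'(\theta^t_k+Z).$$
Here $\Pi_{\mathcal U}$ is Euclidean projection, which is isotonic regression followed by clipping.

**Theorem 4.2** *There are positive constants $c_3,c_4$ such that the following holds for $\alpha\le\alpha_0$ and $0<\epsilon\le1$. Set $\gamma=c_3\epsilon/N$ and $\eta=c_4\epsilon^{10}/N^4$. Start anywhere in $\mathcal U$ and run $\lceil CN^8\epsilon^{-20}\rceil$ steps. Then the iterate with the smallest value of $W$ satisfies*
$$W_1(P_\theta,P^*)\le C\big(\epsilon+\Delta(P^*)+\chi/N\big).$$

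*Proof.* The left side is at most $2R$, so we may assume $\Delta(P^*)\le1$. Regard $J$ as a function of $u$.

For a 1-Lipschitz $g$, the first two derivatives of $g*\varphi$ are bounded by $1$. The $\theta$-gradient of $\log p_\theta(y)$ has $\ell_1$ norm at most $|y|+R$, and its Hessian has operator norm at most $2(|y|+R)^2+1$. It follows that $J$ varies by at most $C$ on $\mathcal U$. Freezing the critic at $g_t$ gives a smooth minorant of $J$ that is exact at $u^t$. So for some constant $\Lambda\ge1$, we have $\|G^t\|_2\le\Lambda$ and
$$J(v)\ge J(u^t)+\langle G^t,v-u^t\rangle-\tfrac\Lambda2\|v-u^t\|_2^2\qquad(v\in\mathcal U).\tag{13}$$

Define $\Psi(u)=\min_{v\in\mathcal U}\{J(v)+\Lambda\|v-u\|_2^2\}$. Let $\hat u^t$ attain this minimum for $u^t$, and put $r_t=\|\hat u^t-u^t\|_2$. Since $J(\hat u^t)+\Lambda r_t^2\le J(u^t)$, inequality (13) gives $\langle G^t,\hat u^t-u^t\rangle\le-\Lambda r_t^2/2$. Projection is nonexpansive, so
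$$\Psi(u^{t+1})\le J(\hat u^t)+\Lambda\|u^t-\eta G^t-\hat u^t\|_2^2\le\Psi(u^t)-\Lambda^2\eta r_t^2+\Lambda^3\eta^2 .$$

Take $c_3=\min(1,c_2)$. Let $\kappa=c\gamma\epsilon^4/N$, where $c\le1$ is the constant in (10). Put $r=\kappa/(4\Lambda)$ and $\eta=r^2/(2\Lambda)$, which defines $c_4$. Each step with $r_t\ge r$ lowers $\Psi$ by at least $\Lambda r^4/4$. Hence some $t\le CN^8\epsilon^{-20}$ has $r_t<r$.

For this $t$, optimality of $\hat u^t$ gives $\dot J\ge-2\Lambda r\|d\|_2=-\frac\kappa2\|d\|_2$ in every feasible direction $d$ at $\hat u^t$. By Theorem 3.3, the error at $\hat u^t$ must satisfy
$$\|h\|_1\le\max\{\epsilon,\;C_0\Delta(P_{\theta^*})\}.$$
Passing from $\hat u^t$ to $u^t$ changes the mixture by at most $r\le\epsilon$ in $W_1$. By (1), iterate $t$ obeys the stated bound. Selecting the iterate with the smallest $W$ adds at most $2W_1(Q,P^*)\le2\Delta(P^*)$. $\square$

For equal weights one may take $N=K$. For arbitrary unknown weights, $N=\lceil1/\epsilon\rceil$ suffices. In both cases, $n\ge\epsilon^{-2}$ samples give expected error $O(\epsilon)$. We have not optimized the exponents in the iteration count.

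### C. Failure in the Plane

The objectives $\ell$ and $W$ are defined in every dimension, the latter through Lipschitz critics. The next result shows that Theorem 4.1(i) does not extend beyond the line.

**Theorem 4.3** *There is a uniform mixture $Q$ of nine Gaussians in $\mathbb R^2$, with identity covariances, such that for every $\alpha\ge0$ the objective $\alpha\ell+W$ on $(\mathbb R^2)^9$ has a local minimizer that is not global.*

*Proof.* *Step 1: two configurations.* Let $v=(1,2,3,4)$, and consider the following equations for $v'\in\mathbb R^4$:
$$\sum_{i=1}^4\big((v_i')^{r}+\rho^{2r}(v_i')^{-r}\big)=\sum_{i=1}^4\big(v_i^r+\rho^{2r}v_i^{-r}\big)+\rho^r\big(1-(-1)^r\big),\qquad r=1,\dots,4.$$
At $\rho=0$ they have the solution $v'=v$, with an invertible Jacobian of Vandermonde type. The implicit function theorem gives a positive solution for some $\rho>0$.

Let $b$ consist of the nine points $(x,1/x)$ with $x\in\{1,\,v_i/\rho,\,\rho/v_i\}$. Let $a$ be defined likewise from $\{-1,\,v_i'/\rho,\,\rho/v_i'\}$. Both lists are closed under inversion, so the equations show that their sums of $x^r$ agree for $|r|\le4$. Thus $a$ and $b$ have equal moments through order four.

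*Step 2: a barrier.* Let $\mathcal Z$ be the set of 9-tuples with these moments. It is compact, since the second moments are fixed. The polynomial $(y_1y_2-1)^2$ has degree four and vanishes on $b$. So every tuple in $\mathcal Z$ lies on the hyperbola $y_1y_2=1$.

Let $\mathcal Z_+$ consist of the tuples in $\mathcal Z$ that lie entirely on the positive branch, and let $\mathcal Z_-=\mathcal Z\setminus\mathcal Z_+$. These sets are compact and disjoint. All permutations of $b$ lie in $\mathcal Z_+$, and $a\in\mathcal Z_-$. Choose a compact neighbourhood $\mathcal V$ of $\mathcal Z_-$ that misses $\mathcal Z_+$. Its boundary misses $\mathcal Z$.

*Step 3: comparison.* Put $Q=P_{\delta b}$. For $x\in\partial\mathcal V$ and $|\omega|\le1$, the characteristic functions of $P_{\delta x}$ and $Q$ differ by
$$e^{-|\omega|^2/2}\sum_{r=1}^4\frac{(\mathrm i\delta)^r}{9\,r!}\sum_{k=1}^9\big(\langle\omega,x_k\rangle^r-\langle\omega,b_k\rangle^r\big)+O(\delta^5).$$
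By compactness, the largest moment difference of order at most four is bounded away from zero on $\partial\mathcal V$. All norms on polynomials of degree at most four are equivalent. So for small $\delta$, the difference has modulus at least $c'\delta^4$ at some $|\omega|\le1$, with $c'>0$ independent of $x$ and $\delta$.

The function $e^{\mathrm i\langle\omega,y\rangle}$ is bounded by $1$ and is 1-Lipschitz. Using Pinsker's inequality for the second bound, we get
$$W_1(P_{\delta x},Q)\ge c'\delta^4,\qquad\mathrm{KL}(Q\|P_{\delta x})\ge\tfrac12(c')^2\delta^8 .$$
At $\delta a$, Lemma 4.1 bounds these two quantities by $O(\delta^5)$ and $O(\delta^{10})$. For small $\delta$, both $W$ and $\ell$ are therefore smaller at $\delta a$ than anywhere on the boundary of $\delta\mathcal V$.

For every $\alpha\ge0$, the minimum of $\alpha\ell+W$ over $\delta\mathcal V$ is thus attained in the interior. It is not global, because Gaussian mixtures are identifiable and $\mathcal V$ contains no permutation of $b$. $\square$

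## V. Conclusion

On the line, a sufficiently weighted Wasserstein critic removes the bad local optima of the mixture likelihood, for any number of components and without separation. The reason is that the generator can match every sign change of its error, so the critic supplies a descent direction until the error reaches the misfit of the data. This yields a risk bound for all local minimizers and a polynomial iteration bound from arbitrary initialization. In the plane, a set of configurations with prescribed moments can be disconnected, and both objectives can trap local search. Explicit constants and unknown variances remain open.
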